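\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\Atoms}{\mathsf{Atoms}}
\newcommand{\Ctr}{\mathsf{Ctr}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\grd}{\mathsf{grd}}
\newcommand{\cmp}{\mathsf{cmp}}
\newcommand{\prf}{\mathsf{prf}}
\newcommand{\Neu}{\mathsf{N}}
\newcommand{\Dfn}{\mathsf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
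\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of Non-Interference\\ for Pre-Relevant Argumentation Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Interference asks that the status of a conclusion be unaffected by new premises whose atoms occur neither in the conclusion nor in the old premises. Borg and Stra{\ss}er proved that every Pre-Relevant setting of structured argumentation without priorities has this property, for skeptical, weakly skeptical and credulous consequence under grounded, complete and preferred semantics. We give a short, self-contained proof of their theorem, for finite and infinite premise sets. It rests on one identity: on sets of arguments that are closed under shrinking supports, restriction to the old premises commutes with the function that returns the unattacked arguments. Extensions are not decomposed into an old and a new part. As a by-product, the primeness assumption of the theorem is needed only in a one-sided form.
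\end{abstract}

\section{Introduction}

In this paper we simplify the proof of the main result of Borg and Stra{\ss}er on relevance in structured argumentation~\cite[Theorem~1]{BS18}. The result says that Pre-Relevant settings satisfy Non-Interference~\cite{CCD12} under grounded, complete and preferred semantics: if $\cS'$ has no atom in common with $\cS\cup\{\phi\}$, then $\phi$ follows from $\cS$ exactly when it follows from $\cS\cup\cS'$.

Non-Interference has also been obtained for several variants of ASPIC~\cite{CF26,HS21,WP15}, and rationality postulates for logical argumentation are studied at length in~\cite{ABS23}. For the theorem at hand we know of no proof simpler than the original one, which is therefore our point of comparison. It takes seven lemmas~\cite[Lemmas~2--8]{BS18}. They show that a complete extension for $\cS\cup\cS'$ splits into one for $\cS$ and one for $\cS'$, that it can be recovered from these parts, and that any two such parts can be combined. Minimality and maximality are then tracked through this decomposition.

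We do without the decomposition and never consider an extension for $\cS'$. The replacement is a commutation identity (Lemma~\ref{lem:commute}) for the neutrality function, which maps a set of arguments to the arguments it does not attack. The identity holds on a class of sets that contains every value of this function. It can therefore be applied twice, and so carries over to defense. One further lemma then relates the extensions for $\cS$ to those for $\cS\cup\cS'$. The proof also works in some settings where the decomposition is false (Example~\ref{ex:nonprime}).

Several ingredients are known. From~\cite[Lemma~2 and Fact~4]{BS18} we take the observations that an attacker of an $\cS$-based argument can be shrunk to an $\cS$-based attacker, and that complete extensions are closed under shrinking supports. The statement of our Lemma~\ref{lem:restrict} is also essentially in~\cite{BS18}. That defense is the square of neutrality goes back to Dung~\cite{Dung95} (see also~\cite{GM19}). Lemma~\ref{lem:restrict} has the shape of the directionality principle of Baroni and Giacomin~\cite{BG07}, which implies non-interference in abstract argumentation (see~\cite{DKUW22}), and its preferred case uses the familiar device of uniting two compatible admissible sets. Directionality does not apply as it stands, since new arguments may attack old ones. Our contribution is the commutation identity and the short route from it to the theorem. The only results we use without proof are Zorn's Lemma and the Knaster--Tarski Theorem~\cite{Tarski55}: a monotonic map from a complete lattice to itself has a least fixed point.

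Section~\ref{sec:setting} recalls the setting and Section~\ref{sec:properties} states the theorem and a refinement. Section~\ref{sec:systems} illustrates the refinement. The proofs are in Section~\ref{sec:meta}, and Section~\ref{sec:conclusion} concludes.

\section{General Setting}
\label{sec:setting}

We use the framework of~\cite{BS18}, in which there are no priorities. Let $\cL$ be the set of formulas of a formal language and $\wp_{\sf fin}(\cL)$ the set of its finite subsets.

\begin{definition}[Settings]
A \emph{setting} $(\vdash,\overline{\,\cdot\,},\widehat{\,\cdot\,})$ consists of an arbitrary relation ${\vdash}\subseteq\wp_{\sf fin}(\cL)\times\cL$, a function $\overline{\,\cdot\,}:\cL\to\wp(\cL)$ giving the contraries of a formula, and a function $\widehat{\,\cdot\,}:\wp_{\sf fin}(\cL)\to\wp_{\sf fin}(\cL)$ giving the points at which a support is open to attack, where $\widehat{\emptyset}=\emptyset$.\footnote{This expresses the convention of~\cite{BS18}, where $\widehat{\,\cdot\,}$ is given on non-empty supports and an argument with empty support cannot be attacked.} We abbreviate $\Ctr(\Delta)=\bigcup_{\phi\in\widehat{\Delta}}\overline{\phi}$.
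\end{definition}

From now on a setting is fixed and left out of the notation.

\begin{definition}[Arguments and Attacks]
An \emph{argument} for $\gamma$ is a pair $a=(\Gamma,\gamma)$ with $\Gamma\vdash\gamma$. We put $\Supp(a)=\Gamma$ and $\Conc(a)=\gamma$. For $\cS\subseteq\cL$, $\Arg(\cS)$ is the set of arguments $a$ with $\Supp(a)\subseteq\cS$. An argument $b$ \emph{attacks} $a$ iff $\Conc(b)\in\Ctr(\Supp(a))$. A set of arguments attacks $a$ iff one of its members does, and it is \emph{conflict-free} iff it attacks none of its members.
\end{definition}

Note that attacks and conflict-freeness do not depend on a premise set.

\begin{definition}[Neutrality and Defense]
Where $\cS\subseteq\cL$ and $\cX\subseteq\Arg(\cS)$, let
\[
\Neu_{\cS}(\cX)=\{a\in\Arg(\cS)\mid \cX\text{ does not attack }a\}
\qquad\text{and}\qquad
\Dfn_{\cS}(\cX)=\Neu_{\cS}(\Neu_{\cS}(\cX)).
\]
\end{definition}

Thus $\Dfn_{\cS}(\cX)$ consists of the $a\in\Arg(\cS)$ that $\cX$ \emph{defends}: every attacker of $a$ in $\Arg(\cS)$ is attacked by $\cX$. Since $\Neu_{\cS}$ reverses inclusions, $\Dfn_{\cS}$ is monotonic.

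\begin{definition}[Dung Semantics, \cite{Dung95}]
A conflict-free $\cX\subseteq\Arg(\cS)$ is \emph{$\cS$-admissible} iff $\cX\subseteq\Dfn_{\cS}(\cX)$, and \emph{$\cS$-complete} iff $\cX=\Dfn_{\cS}(\cX)$. The $\subseteq$-minimal $\cS$-complete sets are called \emph{$\cS$-grounded} and the $\subseteq$-maximal ones \emph{$\cS$-preferred}. We write $\Ext_{\cmp}(\cS)$, $\Ext_{\grd}(\cS)$ and $\Ext_{\prf}(\cS)$ for these three families of \emph{extensions}.
\end{definition}

\begin{definition}[Consequence Relations]
For $\sem\in\{\grd,\cmp,\prf\}$, \emph{skeptical}, \emph{weakly skeptical} and \emph{credulous} consequence are given, in this order, by:
\begin{itemize}
\item $\cS\nc_{\cap\sem}\phi$ iff $\bigcap\Ext_{\sem}(\cS)$ contains an argument for $\phi$;
\item $\cS\nc_{\Cap\sem}\phi$ iff every member of $\Ext_{\sem}(\cS)$ contains an argument for $\phi$;
\item $\cS\nc_{\cup\sem}\phi$ iff some member of $\Ext_{\sem}(\cS)$ contains an argument for $\phi$.
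\end{itemize}
\end{definition}

\section{The Relevance Properties}
\label{sec:properties}

Let $\Atoms(\cS)$ be the set of atoms that occur in $\cS$. We write $\cS\mid\cS'$ for $\Atoms(\cS)\cap\Atoms(\cS')=\emptyset$.

\begin{definition}[Non-Interference, \cite{CCD12}]
A relation ${\nc}\subseteq\wp(\cL)\times\cL$ satisfies \emph{Non-Interference} iff, whenever $(\cS\cup\{\phi\})\mid\cS'$, the statements $\cS\nc\phi$ and $\cS\cup\cS'\nc\phi$ are equivalent.
\end{definition}

\begin{definition}[Pre-Relevant Settings, \cite{BS18}]
\label{def:prerel}
A setting is \emph{Pre-Relevant} iff the following hold, where all sets of formulas are finite.
\begin{enumerate}
\item[(i)] \emph{$\vdash$ is Pre-Relevant:} if $(\Gamma_1\cup\{\phi\})\mid\Gamma_2$ and $\Gamma_1\cup\Gamma_2\vdash\phi$, then $\Gamma'\vdash\phi$ for some $\Gamma'\subseteq\Gamma_1$.
\item[(ii)] \emph{The setting is prime:} if $(\Gamma_1\cup\Delta_1)\mid(\Gamma_2\cup\Delta_2)$ and $\Gamma_1\cup\Gamma_2\vdash\psi$ for some $\psi\in\Ctr(\Delta_1\cup\Delta_2)$, then there are $i\in\{1,2\}$, $\Gamma'\subseteq\Gamma_i$ and $\psi'\in\Ctr(\Delta_i)$ with $\Gamma'\vdash\psi'$.
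\item[(iii)] \emph{$\widehat{\,\cdot\,}$ is monotonic:} if $\Delta\subseteq\Delta'$, then $\widehat{\Delta}\subseteq\widehat{\Delta'}$.
\end{enumerate}
\end{definition}

In Section~\ref{sec:meta} we prove:

\begin{theorem}[{\cite[Theorem~1]{BS18}}]
\label{thm:main}
In a Pre-Relevant setting, $\nc_{\star\sem}$ satisfies Non-Interference for all $\star\in\{\cap,\Cap,\cup\}$ and $\sem\in\{\grd,\cmp,\prf\}$.
\end{theorem}

The proof needs less than full primeness, which yields a refinement.

\begin{corollary}
\label{cor:weak}
The conclusion of Theorem~\ref{thm:main} holds in every setting that satisfies (i) and (iii) of Definition~\ref{def:prerel} and at least one of the following:
\begin{enumerate}
\item[(a)] condition (ii) restricted to $\Delta_2=\emptyset$;
\item[(b)] $\Atoms(\Ctr(\Delta))\subseteq\Atoms(\Delta)$ for all $\Delta\in\wp_{\sf fin}(\cL)$.
\end{enumerate}
\end{corollary}

\section{Systems of Structured Argumentation}
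\label{sec:systems}

For the representation of logic-based argumentation, ABA and ASPIC by settings we refer to~\cite[Section~4]{BS18}. The two examples below show what Corollary~\ref{cor:weak} adds. The proofs do not depend on them.

\begin{example}[Defeat]
\label{ex:defeat}
The attack rule Defeat is represented in~\cite{BS18} by $\overline{\phi}=\{\neg\phi\}$ and $\widehat{\Delta}=\{\bigwedge\Delta'\mid\emptyset\neq\Delta'\subseteq\Delta\}$. To obtain primeness for it, \cite[Fact~2]{BS18} assumes that $\vdash$ is Pre-Relevant and obeys a contraposition law. Conditions (iii) and (b) hold for these two functions whatever $\vdash$ is. So the Pre-Relevance of $\vdash$ already gives the conclusion of Theorem~\ref{thm:main}.
\end{example}

\begin{example}
\label{ex:nonprime}
In Example~\ref{ex:defeat}, let $\vdash$ consist of just the two pairs
\[
a=(\{p,q\},\neg(\neg p\wedge q))\qquad\text{and}\qquad b=(\{\neg p,q\},\neg(p\wedge q)).
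\]
In both, each premise shares an atom with the conclusion. Hence $\vdash$ is Pre-Relevant and Corollary~\ref{cor:weak} applies. The setting is not prime: take $\Gamma_1=\{p\}$, $\Delta_1=\{\neg p\}$ and $\Gamma_2=\Delta_2=\{q\}$. For $\cS=\{p,\neg p\}$ and $\cS'=\{q\}$ we have $\Arg(\cS)=\Arg(\cS')=\emptyset$. Since the only attacks are those of $a$ and $b$ on each other, $\cS\cup\cS'$ has the three complete extensions $\emptyset$, $\{a\}$ and $\{b\}$. So here an extension cannot be recovered from its parts in $\Arg(\cS)$ and $\Arg(\cS')$.
\end{example}

\section{Meta-Theory}
\label{sec:meta}

We begin with a standard fact, whose proof we include for completeness.

\begin{fact}[\cite{Dung95}]
\label{fact:dung}
Where $\cU\subseteq\cL$, every $\cU$-admissible set is included in a $\cU$-preferred set, and there is a least $\cU$-complete set. In particular, $\Ext_{\sem}(\cU)\neq\emptyset$ for $\sem\in\{\grd,\cmp,\prf\}$.
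\end{fact}
\begin{proof}
We drop the index $\cU$. The union of a chain of admissible sets is admissible. By Zorn's Lemma every admissible set, for instance $\emptyset$, thus lies in a maximal admissible set $\cM$. Applying $\Dfn$ to $\cM\subseteq\Neu(\cM)$ and to $\cM\subseteq\Dfn(\cM)$ shows that $\Dfn(\cM)$ is admissible, since $\Dfn\circ\Neu=\Neu\circ\Dfn$. Hence $\cM=\Dfn(\cM)$, and $\cM$ is preferred because all complete sets are admissible. The least fixed point of $\Dfn$ is included in $\cM$, so it is conflict-free and is the least complete set.
\end{proof}

Suppose now that the setting is Pre-Relevant. Fix $\cS,\cS'\subseteq\cL$ with $\cS\mid\cS'$, and write
\[
\cT=\cS\cup\cS'\qquad\text{and}\qquad r(\cX)=\cX\cap\Arg(\cS).
\]

\begin{definition}[Closed Sets]
A set $\cX$ of arguments is \emph{closed} iff $\Arg(\Supp(b))\subseteq\cX$ for all $b\in\cX$.
\end{definition}

Unions and intersections of closed sets are closed. Moreover, if $\Supp(a)\subseteq\Supp(b)$, then by (iii) every attacker of $a$ attacks $b$. This gives:

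\begin{fact}
\label{fact:closed}
Where $\cU\subseteq\cL$, every value of $\Neu_{\cU}$ is closed. Hence so is every value of $\Dfn_{\cU}$, and so is every $\cU$-complete set.
\end{fact}

\begin{lemma}
\label{lem:commute}
Where $\cX\subseteq\Arg(\cT)$ is closed,
\[
r(\Neu_{\cT}(\cX))=\Neu_{\cS}(r(\cX))\qquad\text{and}\qquad r(\Dfn_{\cT}(\cX))=\Dfn_{\cS}(r(\cX)).
\]
\end{lemma}
\begin{proof}
Since $r(\cX)\subseteq\cX$, the first identity amounts to this: if $b\in\cX$ attacks $a\in\Arg(\cS)$, then $r(\cX)$ attacks $a$. Apply (ii) with
\[
\Gamma_1=\Supp(b)\cap\cS,\quad \Gamma_2=\Supp(b)\cap\cS',\quad \Delta_1=\Supp(a),\quad \Delta_2=\emptyset,\quad \psi=\Conc(b).
\]
As $\Ctr(\emptyset)=\emptyset$, we must have $i=1$. So $a$ has an attacker in $\Arg(\Supp(b)\cap\cS)$, and this attacker is in $r(\cX)$ because $\cX$ is closed. For the second identity, apply the first to the closed set $\Neu_{\cT}(\cX)$ and then to $\cX$.
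\end{proof}

\begin{lemma}
\label{lem:restrict}
Where $\sem\in\{\grd,\cmp,\prf\}$, $\Ext_{\sem}(\cS)=\{r(\cX)\mid\cX\in\Ext_{\sem}(\cT)\}$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:closed}, Lemma~\ref{lem:commute} applies to all $\cT$-complete and all $\cS$-complete sets.

\medskip

($\sem=\cmp$) If $\cX$ is $\cT$-complete, then $r(\cX)$ is conflict-free and $r(\cX)=r(\Dfn_{\cT}(\cX))=\Dfn_{\cS}(r(\cX))$. So $r(\cX)$ is $\cS$-complete.

Conversely, let $\cE$ be $\cS$-complete. Then $r(\cE)=\cE$, so $\cE=\Dfn_{\cS}(\cE)=r(\Dfn_{\cT}(\cE))\subseteq\Dfn_{\cT}(\cE)$. This shows:
\begin{equation}
\text{every $\cS$-complete set is $\cT$-admissible.}\tag{$*$}
\end{equation}
By Fact~\ref{fact:dung} there is a $\cT$-preferred $\cP\supseteq\cE$. Consider the closed sets $\cX\subseteq\cP$ with $r(\cX)=\cE$. They form a complete lattice, since $\cE$ is the least of them and the union of any non-empty family of them is again one. The function $\Dfn_{\cT}$ maps this lattice to itself: $\Dfn_{\cT}(\cX)$ is closed, it is included in $\Dfn_{\cT}(\cP)=\cP$, and $r(\Dfn_{\cT}(\cX))=\Dfn_{\cS}(\cE)=\cE$. By the Knaster--Tarski Theorem the lattice contains a fixed point $\cX$ of $\Dfn_{\cT}$. Being a subset of $\cP$, $\cX$ is conflict-free. So $\cX$ is $\cT$-complete and $r(\cX)=\cE$.

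\medskip

($\sem=\grd$) By the previous case $r$ is a monotonic map from $\Ext_{\cmp}(\cT)$ onto $\Ext_{\cmp}(\cS)$. It therefore sends the least element to the least element.

\medskip

($\sem=\prf$) Let $\cE$ be $\cS$-preferred and take a $\cT$-preferred $\cP\supseteq\cE$ as above. Then $r(\cP)$ is $\cS$-complete and includes $\cE$, so $r(\cP)=\cE$.

Conversely, let $\cP$ be $\cT$-preferred. We know that $r(\cP)$ is $\cS$-complete. To see that it is maximal, let $\cE\supseteq r(\cP)$ be $\cS$-complete. Then
\[
\cE\subseteq\Neu_{\cS}(\cE)\subseteq\Neu_{\cS}(r(\cP))=r(\Neu_{\cT}(\cP)),
\]
so $\cP$ attacks no member of $\cE$. Since $\cP$ attacks all its attackers in $\Arg(\cT)$, $\cE$ attacks no member of $\cP$ either. Together with ($*$) this makes $\cP\cup\cE$ $\cT$-admissible. By Fact~\ref{fact:dung} and the maximality of $\cP$ we get $\cE\subseteq\cP$, that is, $\cE=r(\cP)$.
\end{proof}

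\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\cS\cup\{\phi\})\mid\cS'$. A closed set $\cX\subseteq\Arg(\cT)$ contains an argument for $\phi$ iff $r(\cX)$ does. Indeed, if $(\Gamma,\phi)\in\cX$, then (i), applied to $\Gamma\cap\cS$ and $\Gamma\cap\cS'$, gives an argument $(\Gamma',\phi)$ with $\Gamma'\subseteq\Gamma\cap\cS$, and this argument is in $r(\cX)$ because $\cX$ is closed. The converse is trivial.

Applying this equivalence to each $\cX\in\Ext_{\sem}(\cT)$ settles $\star=\Cap$ and $\star=\cup$, by Lemma~\ref{lem:restrict}. For $\star=\cap$, apply it to the closed set $\cX=\bigcap\Ext_{\sem}(\cT)$, for which Lemma~\ref{lem:restrict} gives $r(\cX)=\bigcap\Ext_{\sem}(\cS)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Condition (ii) was used only in Lemma~\ref{lem:commute}, and there with $\Delta_2=\emptyset$. So (a) suffices. Given (i), condition (b) implies (a): if $(\Gamma_1\cup\Delta_1)\mid\Gamma_2$ and $\Gamma_1\cup\Gamma_2\vdash\psi$ with $\psi\in\Ctr(\Delta_1)$, then $(\Gamma_1\cup\{\psi\})\mid\Gamma_2$ by (b), and so $\Gamma'\vdash\psi$ for some $\Gamma'\subseteq\Gamma_1$.
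\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the Non-Interference theorem of Borg and Stra{\ss}er for Pre-Relevant settings from the fact that restriction commutes with neutrality on closed sets. Each assumption is used once. The monotonicity of $\widehat{\,\cdot\,}$ makes the values of the neutrality function closed, one-sided primeness gives the commutation, and the Pre-Relevance of $\vdash$ leads from extensions to conclusions. Like the original theorem, the result concerns grounded, complete and preferred semantics without priorities. The separate results of~\cite{BS18} on Cumulativity and Monotonicity are not treated here.

\end{document}
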